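\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\cl}[1]{#1^{\downarrow\uparrow}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\fin}{\operatorname{fin}}

\begin{document}

\title{Existence and size of bases of graded attribute implications
  in real-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the existence and size of bases of graded attribute implications
  in finite data tables. For a continuous t-norm on $[0,1]$ and an idempotent
  truth-stressing hedge, we prove that three conditions are equivalent:
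  every table has a system of pseudo-intents; every table has a finite base;
  the hedge is the identity and the t-norm is isomorphic to the
  \L ukasiewicz or the product t-norm. In these two cases, minimal bases of
  tables with $n$ objects and a fixed number $d \geq 2$ of attributes have
  $\Theta(n^{\lfloor d/2\rfloor})$ formulas in the worst case.
  We then consider tables with independent uniform entries. For fixed
  $d \geq 2$ and sufficiently fine finite scales, the mean size of a minimal
  base is asymptotic to $d^2n$ under globalization, to $d(d+1)n/2$ under the
  G\"odel operations with identity, and to $(\ln n)^{d-1}$ under the
  \L ukasiewicz operations with identity. If $d$ grows subject to
  $d = o(\ln n)$, the \L ukasiewicz mean changes from the smallest of the
  three to the largest at $d \sim \ln n/\ln\ln n$. For the product on $[0,1]$
  with identity and fixed $d$, the mean is bounded.
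\end{abstract}

\section{Introduction}
This paper concerns graded attribute implications, which are if-then rules
for data tables whose entries are truth degrees~\cite{BV}. Their meaning
depends on a residuated lattice of degrees and on a linguistic hedge.
A base of a table is a non-redundant set of rules which entails exactly the
rules true in the table. For Boolean tables, the pseudo-intents of Guigues
and Duquenne~\cite{GD} provide a base of the least size. In the graded
setting, even the existence of a system of pseudo-intents is a problem.
Vychodil~\cite{Vy2} solved it affirmatively for all finite residuated
lattices and all hedges. Two questions arise from that paper.

The first is what happens over the real unit interval, the standard scale of
fuzzy logic. It is known that infinite structures may fail to admit systems
of pseudo-intents, see~\cite{BV,Vy2}. Algorithms for bases accordingly assume
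finitely many degrees, as in the recent work of Konecny~\cite{Ko}, or use
a restricted variant of the formalism~\cite{Di}. We settle the question for
all continuous t-norms and all hedges. Up to isomorphism, exactly two choices
guarantee a system of pseudo-intents for every finite table, and for these
the system can be chosen finite and of the least possible size.

The second question is which semantics gives small bases. In the experiments
of~\cite{Vy2} on random tables, the \L ukasiewicz operations with identity
gave smaller bases than globalization, and the G\"odel operations with
identity usually gave larger ones. For random Boolean tables there are upper
bounds on the mean size of bases~\cite{KB}, but we know of no asymptotic
results for graded ones. We determine the mean size of a minimal base under
all three semantics for uniformly random tables with $n$ objects,
$2 \leq d = o(\ln n)$ attributes, and a fine scale. For fixed $d$, the
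\L ukasiewicz mean is polylogarithmic in $n$, whereas the other two are linear.
This advantage is reversed at a sharp threshold in $d$. The G\"odel mean is
asymptotically smaller than that for globalization throughout our range.

Several of our tools come from tropical convexity, whose relation to concept
lattices is known, see, e.g.,~\cite{GJST}. Our construction of finite complete
theories is a version of the tropical Minkowski--Weyl theorem~\cite{GK}.
It uses the membership test of Develin and Sturmfels~\cite{DS} and the
description of polar cones by Allamigeon, Gaubert, and Katz~\cite{AGK}, who also
proved a tropical upper bound theorem~\cite{AGK2}. Non-redundant systems of
tropical half-spaces were described by Allamigeon and Katz~\cite{AK}.
Our probabilistic computation starts from an integral formula which Fill and
Naiman~\cite{FN} used for points with independent coordinates; in our case the
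coordinates are dependent. The main new results are the classification
in Theorem~\ref{th:exist} and the asymptotics in Theorem~\ref{th:mean}.

Section~\ref{sec:prelim} fixes the notation. The results are stated in
Section~\ref{sec:problem} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
The set $L$ of truth degrees is either $[0,1]$ with a continuous t-norm
$\otimes$, or $L_N = \{0,\frac1N,\ldots,1\}$ with the \L ukasiewicz or the
G\"odel t-norm. The \L ukasiewicz, G\"odel, and product t-norms are
$\max(0,a+b-1)$, $\min(a,b)$, and $ab$. The residuum is
$a \to b = \max\{c \in L;\, a \otimes c \leq b\}$.

We use the Mostert--Shields theorem, see~\cite{KMP}. The idempotents of
a continuous t-norm form a closed set, and $e \otimes a = \min(e,a)$ for each
idempotent~$e$. If $f < e$ are idempotents with no idempotent between them, then
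$[f,e]$ is called a \emph{component}, and $\otimes$ on $[f,e]$ is isomorphic to
the \L ukasiewicz or the product t-norm. This has the following consequences.
\begin{enumerate}
\item[(R1)] Let $e$ be idempotent, $b < e$, and $b < a$. Then $a \to b < e$.
  If moreover $e \leq a$, then $a \to b = b$.
\item[(R2)] If $f \leq b < a < e$ for a component $[f,e]$, then $a \to b$ is
  computed within the component. Thus $a \to b > b$, except that $a \to f = f$
  in a product component.
\end{enumerate}

A \emph{hedge} is a map ${}^*\colon L \to L$ with $1^* = 1$, $a^* \leq a$,
$(a \to b)^* \leq a^* \to b^*$, and $a^{**} = a^*$. These conditions imply
that ${}^*$ is monotone and $a^* \otimes b^* \leq (a \otimes b)^*$. Hence the
set $H$ of its fixed points is closed under $\otimes$ and under suprema.
The extreme hedges are the identity and the \emph{globalization}, for which
$H = \{0,1\}$.

Let $Y$ be a finite non-empty set of attributes. For $A,B \in L^Y$, inclusion
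$A \subseteq B$ and union $A \cup B$ are defined pointwise, and
$S(A,B) = \min_{y}(A(y) \to B(y))$. By $\{{}^{a\!}/y\}$ we denote the element of
$L^Y$ with value $a$ at $y$ and $0$ elsewhere. A \emph{graded attribute
implication}, or formula, is an expression $A \Rightarrow B$, and a \emph{theory}
is a set of formulas. We say that $M \in L^Y$ \emph{violates} $A \Rightarrow B$
\emph{at} $j \in Y$ if
\begin{align}
  S(A,M)^* \otimes B(j) > M(j). \label{eqn:viol}
\end{align}
A \emph{model} of a theory $\Sigma$ is an $M$ which violates none of its
formulas at any attribute. Every $A$ is included in a least model
$[A]_\Sigma$, and by~\cite{BV},
\begin{align}
  S(A,B)^* \leq S([A]_\Sigma,[B]_\Sigma). \label{eqn:mono}
\end{align}

A \emph{table} (formal context) $\I$ has $n \geq 1$ objects and $d = |Y|$
attributes, with $n$ always finite. We regard it as a list of rows
$s \in L^Y$. It induces the closure operator
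\begin{align}
  \cl{A}(j) = \textstyle\min_{s}\bigl(S(A,s)^* \to s(j)\bigr), \label{eqn:cl}
\end{align}
whose fixed points are called \emph{intents}. Every row is an intent.
A formula \emph{holds} in $\I$ if no row violates it. By~\cite{BV},
$A \Rightarrow B$ holds in $\I$ iff $B \subseteq \cl{A}$ iff no intent
violates it. Applying this to the intent $\cl{M} \supseteq M$ gives:
\begin{enumerate}
\item[(V)] If $M$ violates at $j$ a formula which holds in $\I$, then
  $\cl{M}(j) > M(j)$.
\end{enumerate}
A theory is \emph{complete} in $\I$ if its models are exactly the intents.
It is a \emph{base} if, in addition, none of its proper subsets is complete.
We write $b(\I)$ for the least cardinality of a complete theory. If $b(\I)$ is
finite, a complete theory of this size is called a \emph{minimal base}.

For a set $\mathcal{P}$ of non-intents, put
$\Sigma_\mathcal{P} = \{P \Rightarrow \cl{P};\, P \in \mathcal{P}\}$.
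Such a set is a \emph{system of pseudo-intents} if, for every non-intent $P$,
we have $P \in \mathcal{P}$ iff $P$ is a model of
$\Sigma_{\mathcal{P} \setminus \{P\}}$. Reading this condition separately for
$P \notin \mathcal{P}$ and $P \in \mathcal{P}$, we see that it is equivalent to:
\begin{enumerate}
\item[(P)] $\Sigma_\mathcal{P}$ is complete, and each $P \in \mathcal{P}$ is
  a model of $\Sigma_{\mathcal{P} \setminus \{P\}}$.
\end{enumerate}
The second part of (P) is the witnessed non-redundancy of~\cite{Vy1,Vy2}.

Finally, let $Z \subseteq \mathbb{R}^T$ be a finite set of points, where $T$ is
finite. We write $z \prec w$ if $z(y) < w(y)$ for all $y \in T$. A vector
$w \in (\mathbb{R} \cup \{\infty\})^T$ is \emph{free} if no $z \in Z$ satisfies
$z \prec w$. A maximal free vector is a \emph{corner} of $Z$. A corner is
\emph{finite} if all its coordinates are. A free vector $w$ is a corner iff for
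each $y$ with $w(y) < \infty$ there is a \emph{defining point} $z \in Z$, meaning
that $z(y) = w(y)$ and $z(y') < w(y')$ for all $y' \neq y$. Thus there are at
most $(|Z|+1)^{|T|}$ corners, and the numbers of corners and of finite corners
depend only on the order of the points in each coordinate.

Every free vector can be raised to a corner, one coordinate at a time. If
$u \in \mathbb{R}^T$ and no $z \in Z$ satisfies $z \leq u$, then $u$ stays free
after a small increase of all coordinates. Therefore:
\begin{enumerate}
\item[(C)] For each $u \in \mathbb{R}^T$, either $z \leq u$ for some $z \in Z$,
  or $u \prec w$ for some corner $w$.
\end{enumerate}
We also use the known fact that, for fixed $d$, any $n$ points of
$\mathbb{R}^d$ have $O(n^{\lfloor d/2\rfloor})$ corners~\cite{Ag,KRSV}.
In~\cite{KRSV}, corners are called maximal empty orthants. Equal coordinates do
not affect the bound, because after a small perturbation of the points there is
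a new corner next to each old one.

\section{Problem setting and results}\label{sec:problem}
The existence proof in~\cite{Vy2} starts with a finite complete theory and
enlarges its antecedents until they witness non-redundancy. Over $[0,1]$ there
may be no finite theory to start with. This alone does not rule out systems of
pseudo-intents, since they are allowed to be infinite. Our first result shows
that infinite systems do not enlarge the class of semantics for which existence
is guaranteed, and it identifies this class.

\begin{theorem}\label{th:exist}
  Let $L = [0,1]$ be equipped with a continuous t-norm $\otimes$ and
  a hedge~${}^*$. The following conditions are equivalent:
  \begin{enumerate}
  \item[\itm{1}] every table has a system of pseudo-intents;
  \item[\itm{2}] every table has a finite base;
  \item[\itm{3}] every table has a finite system of pseudo-intents
    $\mathcal{P}$ such that $\Sigma_\mathcal{P}$ is a minimal base;
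  \item[\itm{4}] ${}^*$ is the identity, and $\otimes$ is isomorphic to the
    \L ukasiewicz or the product t-norm.
  \end{enumerate}
  If \itm{4} fails, some table with one object and at most two attributes has
  neither a finite base nor a system of pseudo-intents.
\end{theorem}

Globalization, which is the best understood hedge on finite scales, thus fails
for every continuous t-norm. In the two cases of \itm{4}, the size of a minimal
base is bounded in terms of the dimensions of the table alone.

\begin{theorem}\label{th:worst}
  Fix $d \geq 2$ and let ${}^*$ be the identity. For the \L ukasiewicz and for
  the product t-norm on $[0,1]$, the maximum of $b(\I)$ over tables with $n$
  objects and $d$ attributes is $\Theta(n^{\lfloor d/2\rfloor})$. The upper bound
  also holds for the \L ukasiewicz operations on $L_N$, with a constant
  independent of $N$.
\end{theorem}

Random tables behave very differently. As in the experiments of~\cite{Vy2}, we
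compare bases of the same table under different semantics.

\begin{theorem}\label{th:mean}
  Let $n \to \infty$, let $d = d(n)$ satisfy $2 \leq d = o(\ln n)$, and let
  $N \geq (n+1)^{d+3}$. Let $\I$ be a table with $n$ objects and $d$ attributes
  whose entries are independent and uniform on $L = L_N$.
  \begin{enumerate}
  \item[\itm{1}] Under globalization, $\E\, b(\I) = (1+o(1))\,d^2n$.
  \item[\itm{2}] Under the G\"odel operations with identity,
    $\E\, b(\I) = (1+o(1))\,\frac{d(d+1)}{2}\,n$.
  \item[\itm{3}] Under the \L ukasiewicz operations with identity, there is an
    absolute constant $C$ such that, for large $n$,
    \[ C^{-d}(\ln n)^{d-1} \leq \E\, b(\I) \leq C^{d}(\ln n)^{d-1}. \]
    If $d$ is fixed, then $\E\, b(\I) = (1+o(1))(\ln n)^{d-1}$.
  \end{enumerate}
  If instead the entries are independent and uniform on $L = [0,1]$, then
  \itm{3} remains true, and the following holds.
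  \begin{enumerate}
  \item[\itm{4}] Under the product t-norm with identity and for fixed $d$,
    $\E\, b(\I) = O(1)$.
  \end{enumerate}
\end{theorem}

Since $C^d = n^{o(1)}$ in this range, we obtain a sharp threshold.

\begin{corollary}\label{cor:threshold}
  For the random tables over $L_N$ in Theorem~\ref{th:mean}, let
  $d \sim \gamma \ln n/\ln\ln n$ with a constant $\gamma > 0$. The mean size of
  a minimal base is $n^{\gamma+o(1)}$ in case \itm{3} and $n^{1+o(1)}$ in cases
  \itm{1} and \itm{2}. Hence the \L ukasiewicz mean is the smallest of the three
  for $\gamma < 1$ and the largest for $\gamma > 1$. \qed
\end{corollary}

\begin{remark}
  The experiments of~\cite{Vy2} use coarse scales and fewer objects than
  attributes, and they count non-redundant bases which need not be minimal.
  Theorem~\ref{th:mean} therefore does not predict their numerical outcomes.
  It shows that the advantage of the \L ukasiewicz operations can be far greater
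  than was observed, and that neither of the two observed inequalities is
  a general law for the mean sizes of minimal bases.
\end{remark}

\section{Proofs and notes}\label{sec:proof}
We begin with the negative part of Theorem~\ref{th:exist}, so let $L = [0,1]$.
Call a table \emph{obstructed} if every set $\mathcal{P}$ of non-intents with
complete $\Sigma_\mathcal{P}$ is infinite and contains distinct $P,Q$ such that
$P$ violates $Q \Rightarrow \cl{Q}$. By (P), an obstructed table has no system of
pseudo-intents. It has no finite base either, because a complete theory stays
complete if we replace each $A \Rightarrow B$ by $A \Rightarrow \cl{A}$ and
discard the formulas with $A = \cl{A}$.

\begin{lemma}\label{le:one}
  If ${}^*$ is not the identity, or if there are arbitrarily small positive
  idempotents, then some table with a single entry is obstructed.
\end{lemma}
\begin{proof}
  We first find $a < 1$ such that for every $p > a$,
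  \begin{align}
    (p \to a)^* \leq a
    \quad\text{and}\quad
    (p \to x)^* \leq x \text{ for some } x \in (a,p). \label{eqn:gap}
  \end{align}
  Suppose that $a = \sup(H \cap [0,e))$ is smaller than $e$ for some idempotent
  $e > 0$. If $a \leq x < \min(p,e)$, then $p \to x < e$ by (R1), so
  $(p \to x)^* \leq a$. This gives~\eqref{eqn:gap}.

  Otherwise, $e = \sup(H \cap [0,e))$ for every idempotent $e > 0$. Then $H$
  contains all idempotents. In each component $[f,e]$, it contains elements
  arbitrarily close to $e$ from below, together with their powers. These powers
  are dense in $[f,e]$ for both types of components. Since $H$ is closed under
  suprema, $H = [0,1]$, i.e., ${}^*$ is the identity. By the assumption of the
  lemma, each $p > 0$ then has an idempotent $e \in (0,p]$, and (R1) gives
  $p \to x = x$ for all $x < e$. Thus \eqref{eqn:gap} holds with $a = 0$.

  Consider the table with the single entry $a$. By~\eqref{eqn:gap}, the closure
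  of $p$ is $a$ for $p \leq a$ and $1$ for $p > a$. Let $\Sigma_\mathcal{P}$ be
  complete. Every $x \in (a,1)$ must violate a formula $p \Rightarrow 1$ with
  $p \in \mathcal{P} \cap (a,1)$, which means $(p \to x)^* > x$. Suppose that
  $\mathcal{P} \cap (a,1)$ is finite, with least element $p_0$. The $x$ given
  by~\eqref{eqn:gap} for $p_0$ satisfies $(p \to x)^* \leq x$ for all
  $p \geq p_0$, a contradiction. So $\mathcal{P} \cap (a,1)$ is infinite. For any
  two of its elements $q < p$, the element $p$ violates $q \Rightarrow 1$.
\end{proof}

\begin{lemma}\label{le:two}
  Let ${}^*$ be the identity, let $[0,e]$ be a component with $e < 1$, and let
  $0 < a < e$. The table with the single row $s = (a,e)$ is obstructed.
\end{lemma}
\begin{proof}
  Let $a < x < e$. For any $q$, we have $x \to a < e \leq q \to e$. Since
  $a > 0$, we have $(x \to a) \to a = x$ in both types of components.
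  By~\eqref{eqn:cl}, the closure of $(x,q)$ is therefore $(x,1)$.

  Let $\Sigma_\mathcal{P}$ be complete. The non-intent $M = (x,e)$ violates
  $P \Rightarrow \cl{P}$ for some $P = (p,q) \in \mathcal{P}$. By (V), it does so
  at the second attribute, so $S(P,M) > e$. Hence $q \to e > e$, and $p \leq x$
  by (R1). If $p \leq a$, then $S(P,M) = S(P,s)$ and $s$ would violate the formula
  too. Thus $a < p \leq x$.

  Letting $x$ decrease to $a$, we obtain $P_k = (p_k,q_k) \in \mathcal{P}$ such
  that
  \[ e > p_1 > p_2 > \cdots > a \quad\text{and}\quad q_k \to e > e. \]
  In particular, $\mathcal{P}$ is infinite and all $q_k < 1$. Suppose that for
  no $k < l$ does $P_k$ violate $P_l \Rightarrow (p_l,1)$. Since
  $S(P_l,P_k) = q_l \to q_k$, we get
  \begin{align}
    q_l \to q_k \leq q_k < 1 \quad\text{for all } k < l. \label{eqn:qs}
  \end{align}
  Hence $q_1 < q_2 < \cdots$. If $q_3 < e$, then $0 < q_2 < q_3 < e$, and (R2)
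  contradicts~\eqref{eqn:qs}. So $e \leq q_3 < q_4$. As $q_4 \to e > e$, (R1)
  shows that $(e,q_4]$ contains no idempotent. Thus there is a component $[e,e']$
  with $q_4 < e'$, and by (R2) it is of the \L ukasiewicz type. But then
  $q_4 \to q_3 > q_3$, again contradicting~\eqref{eqn:qs}.
\end{proof}

In the next two lemmas, ${}^*$ is the identity, and we work either in the
\emph{\L ukasiewicz case}, over $[0,1]$ or $L_N$, or in the \emph{product case},
over $[0,1]$. Put $a \oslash b = 1+a-b$ in the former case and
$a \oslash b = a/b$ for $b > 0$ in the latter, so that
$b \to a = \min(1, a \oslash b)$. For $j \in Y$ and $M \in L^Y$, define
$u_j(M) \in \mathbb{R}^Y$ by
\[
  u_j(M)(j) = M(j), \qquad u_j(M)(y) = M(j) \oslash M(y) \quad (y \neq j).
\]
The product case needs a convention for zeros. Let $\varepsilon$ be the least
positive entry of the table, or $1$ if there is none. In this case we define
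$u_j(M)$ only if $M(j) > 0$, and we put $u_j(M)(y) = 2/\varepsilon$ if $M(y) = 0$.

Let $Z_j$ consist of the points $u_j(s)$ for all rows $s$ for which they are
defined. Let $\cor(\I)$ be the number of pairs $(j,w)$ such that $w$ is a corner
of $Z_j$. Let $\fin(\I)$ be the number of these pairs in which $w$ is finite.

Suppose that $u_j(M)$ is defined. Expanding~\eqref{eqn:viol}, we see that $M$
violates $P \Rightarrow Q$ at $j$ iff
\begin{align}
  \max(P(j),M(j)) < Q(j)
  \ \text{ and }\
  M(j) \oslash M(y) < Q(j) \oslash P(y) \text{ for all } y \neq j.
  \label{eqn:crit}
\end{align}
In the product case, the last inequality is read as true if $P(y) = 0$ and as
false if $M(y) = 0 < P(y)$.

\begin{lemma}\label{le:upper}
  We have $b(\I) \leq \cor(\I)$ in the \L ukasiewicz case and
  $b(\I) \leq \cor(\I) + d2^d$ in the product case.
\end{lemma}
\begin{proof}
  For a corner $w$ of $Z_j$, put $\beta = \min(1,\min_y w(y))$. Let
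  $\varphi_{j,w}$ be the formula $P \Rightarrow \{{}^{\beta\!}/j\}$, where
  $P(y) = \max(0,\beta \oslash w(y))$ for $y \neq j$, read as $0$ if
  $w(y) = \infty$. We put $P(j) = 0$ in the \L ukasiewicz case and
  $P(j) = \beta/2 > 0$ in the product case. All these degrees lie in $L$.
  We claim that $M$ violates $\varphi_{j,w}$ iff
  \begin{align}
    M(j) < 1, \quad u_j(M) \text{ is defined}, \quad u_j(M) \prec w.
    \label{eqn:phi}
  \end{align}
  Every coordinate of $u_j(M)$ is at least $M(j)$. Hence the two inequalities
  in~\eqref{eqn:phi} say that $M(j) < \beta$ and $u_j(M)(y) < w(y)$ for all
  $y \neq j$. In the \L ukasiewicz case this agrees with~\eqref{eqn:crit}, because
  $\beta \oslash P(y) = \min(1+\beta,w(y))$, and $M(j) < \beta$ implies
  $u_j(M)(y) < 1+\beta$. In the product case with $M(j) = 0$, we have
  $S(P,M) = 0$, so there is no violation. If $M(j) > 0$, the claim follows
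  from~\eqref{eqn:crit}, since the finite coordinates of $w$ are at most
  $2/\varepsilon$. As $w$ is free, the claim shows that $\varphi_{j,w}$ holds
  in $\I$.

  Let $\Sigma$ consist of all formulas $\varphi_{j,w}$. In the product case we
  add, for each $j$,
  \begin{enumerate}
  \item[(a)] the formula
    $\{{}^{\varepsilon/2\!}/j\} \Rightarrow \{{}^{\varepsilon\!}/j\}$;
  \item[(b)] the formula
    $\bigcup_{y \in T}\{{}^{1\!}/y\} \Rightarrow \{{}^{\varepsilon\!}/j\}$ for each
    $T \subseteq Y \setminus \{j\}$ such that no row is positive on $T$ and zero
    at $j$.
  \end{enumerate}
  There are at most $d2^d$ added formulas, and they hold in $\I$. Those in (a)
  force all positive values of a model to be at least $\varepsilon$.

  It remains to show that $\cl{M}(j) \leq M(j)$ for every model $M$ of $\Sigma$
  and every $j$ with $M(j) < 1$. Suppose first that $u_j(M)$ is defined.
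  By~\eqref{eqn:phi} and (C), some row $s$ satisfies $u_j(s) \leq u_j(M)$. Put
  $c = s(j) \oslash M(j) \leq 1$. Rearranging the inequality in coordinate $y$
  gives $c \otimes M(y) \leq s(y)$. In the product case we use here that
  $M(y) > 0$ implies $u_j(M)(y) \leq 1/\varepsilon$ and hence $s(y) > 0$.
  Therefore $S(M,s) \geq c$ and $\cl{M}(j) \leq c \to s(j) = M(j)$.

  If $u_j(M)$ is undefined, we are in the product case and $M(j) = 0$. By (b),
  some row $s$ with $s(j) = 0$ is positive wherever $M$ is. Then $S(M,s) > 0$,
  and so $\cl{M}(j) = 0$.
\end{proof}

The formulas $\varphi_{j,w}$ can be redundant, and a formula with a larger
consequent can replace several of them. The next lemma shows that each finite
corner nevertheless needs a formula of its own. It is closely related to the
sufficient condition for non-redundant apices in~\cite[Section~5]{AK}. We prove
it directly, because our formulas are arbitrary and our models are confined to
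$L^Y$.

\begin{lemma}\label{le:lower}
  Let $d \geq 2$, and in the product case let all entries of $\I$ be positive.
  Then $b(\I) \geq \fin(\I)$.
\end{lemma}
\begin{proof}
  Let $w$ be a finite corner of $Z_j$. For each $y \in Y$, choose a row $s_y$
  such that $u_j(s_y)$ is a defining point for the coordinate $y$. Put
  $A(j) = w(j)$ and $A(y) = w(j) \oslash w(y)$ for $y \neq j$, so that
  $u_j(A) = w$. The defining conditions give, for $y \neq j$,
  \[
    s_y(j) < A(j) = s_j(j), \qquad s_y(y) < A(y) < s_j(y).
  \]
  Thus $A \in L^Y$, and all values of $A$ are positive. For any $y \in Y$ we have
  $u_j(s_y) \leq u_j(A)$, with equality at $y$. It follows that
  \[
    S(A,s_y) = s_y(j) \oslash A(j) = s_y(y) \oslash A(y),
  \]
  whence $S(A,s_y) \to s_y(y) = A(y)$. So $A$ is an intent.

  Let $M_\delta$ result from $A$ by lowering $A(j)$ by a small $\delta > 0$, where
  $\delta = 1/N$ if $L = L_N$. Then $u_j(M_\delta) \prec w$, so $M_\delta$
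  violates $\varphi_{j,w}$ and is not an intent. Let $\Sigma$ be a finite complete
  theory. Some $P \Rightarrow Q \in \Sigma$ is violated by $M_\delta$ for
  arbitrarily small $\delta$ (for $\delta = 1/N$ if $L = L_N$). As
  $\cl{M_\delta} \subseteq A$, the violation is at $j$ by (V).

  Put $w'(j) = Q(j)$ and $w'(y) = Q(j) \oslash P(y)$ for $y \neq j$, where
  division by zero gives $\infty$. By~\eqref{eqn:crit}, $P(j) < Q(j)$ and
  $u_j(M_\delta) \prec w'$. Hence $w \leq w'$: over $[0,1]$ we let
  $\delta \to 0$, and over $L_N$ all coordinates are multiples of $1/N$. No row
  violates $P \Rightarrow Q$, so $w'$ is free by~\eqref{eqn:crit}. Since $w$ is
  a corner, $w' = w$.

  Thus $P(j) < Q(j) = A(j)$ and $P(y) = A(y)$ for $y \neq j$. In particular,
  $Q \subseteq \cl{P} \subseteq A$. Therefore $A = P \cup Q$, and $j$ is the only
  attribute at which $Q$ exceeds $P$. The formula thus determines $(j,w)$, which
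  proves $|\Sigma| \geq \fin(\I)$.
\end{proof}

To obtain pseudo-intents, we close the antecedents as in the classical
construction~\cite{Day} and in~\cite{Vy1}. As in~\cite{Vy2}, only one formula is
changed at a time.

\begin{lemma}\label{le:pseudo}
  If $b(\I)$ is finite, then $\I$ has a system of pseudo-intents with $b(\I)$
  elements.
\end{lemma}
\begin{proof}
  Take a minimal base $A_1 \Rightarrow B_1,\ldots,A_m \Rightarrow B_m$ with
  $B_i = \cl{A_i}$. For $i = 1,\ldots,m$ in turn, replace $A_i$ by
  $P_i = [A_i]_\Gamma$, where $\Gamma$ consists of the other $m-1$ current
  formulas. Every model of $A_i \Rightarrow B_i$ is a model of
  $P_i \Rightarrow B_i$. Conversely, if $M$ is a model of $\Gamma$ and of
  $P_i \Rightarrow B_i$, then~\eqref{eqn:mono} and the idempotency of ${}^*$ give
  $S(A_i,M)^* \leq S(P_i,M)^* \leq S(B_i,M)$. So the theory stays complete.

  Since $A_i \subseteq P_i \subseteq B_i$, we have $\cl{P_i} = B_i$. Later steps
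  only weaken the other formulas, so $P_i$ remains a model of them. By minimality,
  the $P_i$ are distinct non-intents. Thus $\{P_1,\ldots,P_m\}$ satisfies (P).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
  Isomorphisms preserve all the notions involved, so Lemmas~\ref{le:upper}
  and~\ref{le:pseudo} show that \itm{4} implies \itm{3}. Clearly, \itm{3} implies
  \itm{1} and \itm{2}. Suppose that \itm{4} fails. Either Lemma~\ref{le:one}
  applies, or ${}^*$ is the identity and there is a least positive idempotent $e$.
  In the latter case $[0,e]$ is a component, and $e < 1$ because \itm{4} fails.
  Then Lemma~\ref{le:two} applies. In both cases there is an obstructed table with
  one object and at most two attributes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
  The upper bounds follow from Lemma~\ref{le:upper} and the bound on the number
  of corners quoted in Section~\ref{sec:prelim}.

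  For the lower bound we use a standard configuration with many corners.
  Split $Y$ into $k = \lfloor d/2\rfloor$ pairs and at most one singleton. For each
  pair, take the $m$ points which equal $(i,m+1-i)$ on the pair, where
  $1 \leq i \leq m$, and $0$ elsewhere. For the singleton, take the unit vector.
  Consider a vector which equals $1$ on the singleton and has the form
  $(i+1,m+1-i)$ on each pair, with $1 \leq i < m$ depending on the pair. It is free
  and has a defining point for each coordinate. So these at most $km+1$ points
  have at least $(m-1)^k$ finite corners.

  Fix $j$. The map $u_j$ takes $(0,1)^Y$ onto an open set, which contains
  a translated and scaled copy of the configuration. The preimages form a table
  with positive entries. Choose $m = \lfloor (n-1)/k\rfloor$, repeat rows to reach
  $n$ objects, and apply Lemma~\ref{le:lower}.
\end{proof}

We now turn to random tables and write $\ell = \ln n$. Over $[0,1]$, the condition
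$b(\I) \leq m$ is first-order over the real field for our two t-norms, so $b(\I)$
is measurable. The next lemma shows that for fixed $d$, the bounds of
Lemmas~\ref{le:upper} and~\ref{le:lower} have asymptotically equal means.

\begin{lemma}\label{le:corners}
  Let $2 \leq d = o(\ell)$, and let the entries of $\I$ be independent and uniform
  on $[0,1]$. In the \L ukasiewicz case,
  \begin{align*}
    \E \fin(\I) &\geq \bigl((1-o(1))\,\ell\bigr)^{d-1}, \\
    \E \cor(\I) &\leq (1+o(1))\,\ell^{d-1} + d2^d(8\ell)^{d-2}.
  \end{align*}
\end{lemma}
\begin{proof}
  Fix $j$ and a set $T \subseteq Y$ of size $k \geq 1$. Let $F_{j,T}$ be the mean
  number of corners of $Z_j$ whose finite coordinates are exactly those in $T$.
  These correspond to the finite corners of the projection of $Z_j$ to
  $\mathbb{R}^T$. Let $V(w)$ be the probability that one projected point $z$
  satisfies $z \prec w$. Almost surely, each finite corner has a unique $k$-tuple
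  of defining points, and they are distinct. Integrating the density of the point
  which defines $w(y)$ over its other coordinates gives $\partial_yV(w)$. The
  remaining $n-k$ points must not satisfy $z \prec w$. Hence, as
  in~\cite[Lemma~7.2]{FN},
  \begin{align}
    F_{j,T} = \frac{n!}{(n-k)!}\int_{\mathbb{R}^T}
    (1-V(w))^{n-k}\prod_{y \in T}\partial_yV(w)\,dw. \label{eqn:F}
  \end{align}

  Let $U$ be the $k$-th smallest of $n$ independent uniform variables on $[0,1]$.
  Then $\E\, U = k/(n+1)$, and for $h \geq 0$,
  \begin{align}
    \frac{n!}{(n-k)!}\int_0^1 v^{k-1}(1-v)^{n-k}h(v)\,dv = (k-1)!\;\E\, h(U).
    \label{eqn:beta}
  \end{align}
  Let $\xi,\xi'$ be independent exponential variables with mean $1$. Since
  $\Pr(U \leq v) \leq nv$, the variable $\ln(1/U)$ is stochastically dominated by
  $\ell+\xi$.

  For a random row $s$, we have $u_j(s)(j) = \sigma$ and
  $u_j(s)(y) = \sigma+\tau_y$, where $\sigma = s(j)$ and the $\tau_y = 1-s(y)$ are
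  independent and uniform. Put $g(t) = \min(1,\max(0,t))$.

  \medskip\noindent\emph{Upper bound for $j \in T$.}
  If $k = 1$, then $F_{j,T} = 1$. Let $k \geq 2$. Put $a = w(j)$ and
  $c_y = w(y)-a$, where $y$ now ranges over $T \setminus \{j\}$. The integrand
  in~\eqref{eqn:F} vanishes almost everywhere outside $(a,c) \in (0,1)^k$. On this
  cube,
  \[
    V = \int_0^a\prod_y g(c_y+t)\,dt, \qquad
    \partial_yV = \int_0^{\min(a,1-c_y)}\prod_{y' \neq y}g(c_{y'}+t)\,dt,
  \]
  and $\partial_jV = p$, where $p = \prod_y c_y$. These partial derivatives are
  taken with respect to $w$. Since $\partial_yV \leq V/c_y$, the product of all $k$
  derivatives is at most $V^{k-1}$.

  For fixed $c$, we substitute $v = V$ for $a$. The derivative is
  $D = \prod_y g(c_y+a)$. With $m = \min_y c_y$, we have $D \geq p$, $D \geq v/a$,
  and $D \geq pa/m$. Multiplying the last two gives $D \geq \sqrt{vp/m}$.
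  By~\eqref{eqn:beta}, $F_{j,T} \leq (k-1)!\,\E\, h(U)$ for
  \[
    h(v) = \int_{(0,1)^{k-1}}\min\Bigl(1,\sqrt{mp/v}\Bigr)\frac{dc}{p}.
  \]
  Put $x_y = -\ln c_y$ and $\|x\| = \sum_y x_y+\max_y x_y$. Then $dc/p = dx$, and
  the minimum in the integral equals $\Pr(\|x\| \leq \ln(1/v)+2\xi')$.

  The set $\{x \geq 0;\, \|x\| \leq r\}$ has volume $r^{k-1}/k!$. Indeed, for each
  of the $(k-1)!$ orderings of the coordinates, $\|x\|$ is the sum of the
  successive gaps with weights $2,\ldots,k$. Each ordering thus contributes
  a simplex of volume $r^{k-1}/((k-1)!\,k!)$. Consequently,
  $h(v) = \E(\ln(1/v)+2\xi')^{k-1}/k!$, and
  \[
    kF_{j,T} \leq \E(\ell+\xi+2\xi')^{k-1}
    \leq \ell^{k-1}\,\E\, e^{d(\xi+2\xi')/\ell}
    = \frac{\ell^{k-1}}{(1-d/\ell)(1-2d/\ell)}.
  \]
  The sum of $F_{j,T}$ over all $T$ and $j \in T$ is therefore at most
  \[
    (1+o(1))\sum_{k=1}^d\binom dk\ell^{k-1}
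    \leq (1+o(1))\frac{(1+\ell)^d}{\ell} = (1+o(1))\,\ell^{d-1}.
  \]

  \medskip\noindent\emph{Upper bound for $j \notin T$.}
  Now only $w \in (0,2)^T$ contributes to~\eqref{eqn:F}. With
  $\rho = \min(1,\min_y w(y))$, we have
  \[
    V = \int_0^\rho\prod_{y \in T}g(w(y)-\sigma)\,d\sigma, \qquad
    \partial_yV \leq \int_0^\rho\prod_{y' \neq y}g(w(y')-\sigma)\,d\sigma.
  \]
  On $[0,\rho]$, the function $g(w(y)-\sigma)$ is non-negative and concave, so its
  average is at least $g(w(y))/2 \geq w(y)/4$. All factors are non-increasing.
  Chebyshev's integral inequality thus gives $\partial_yV \leq 4V/w(y)$.

  Fix $y_0 \in T$. We use this bound for $y \neq y_0$ and substitute $v = V$ for
  $w(y_0)$, which absorbs the factor $\partial_{y_0}V$. Note that
  $v \leq \prod_{y \neq y_0}w(y)$. The integral of
  $\prod_{y \neq y_0}w(y)^{-1}$ over the part of $(0,2)^{k-1}$ satisfying this
  constraint is $(\ln(2^{k-1}/v))^{k-1}/(k-1)!$. By~\eqref{eqn:beta}, for large $n$,
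  \[
    F_{j,T} \leq 4^{k-1}\,\E(\ell+d+\xi)^{k-1} \leq 2(8\ell)^{k-1}.
  \]
  Here $k \leq d-1$, and there are at most $d2^{d-1}$ such pairs $(j,T)$. This
  completes the bound on $\E\cor(\I)$.

  \medskip\noindent\emph{Lower bound.}
  By symmetry, $\E\fin(\I) = dF_{j,Y}$. We use $a,c,p,m$ as above, with $T = Y$.
  Put $\theta = 1/(d^2\ell)$, $\mu = (1+\theta)^d$, and $\alpha = 2^{-d}\theta$, so
  that $\mu\alpha \leq 1$. Restrict~\eqref{eqn:F} to the region where all
  $c_y < 1/2$ and $a < \theta m$. There, $V \leq \mu ap$ and
  $\partial_yV \geq ap/c_y$. Thus the product of all $d$ derivatives is at least
  $(ap)^{d-1}$.

  Substitute $x_j = 2a/\theta$ and $x_y = 2c_y$. Then $da\,dc = \alpha\,dx$ and
  $ap = \alpha q$, where $q$ is the product of all coordinates of $x$. The region
  becomes the part of $(0,1)^Y$ in which $x_j$ is the least coordinate. Our lower
  bound on the integrand is symmetric in $x$, so
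  \[
    dF_{j,Y} \geq \frac{n!}{(n-d)!}\int_{(0,1)^Y}
    (\alpha q)^{d-1}(1-\mu\alpha q)^{n-d}\,\alpha\,dx.
  \]
  The product of $d$ independent uniform variables has density
  $(\ln(1/q))^{d-1}/(d-1)!$. Put $v = \mu\alpha q$ and write
  $\ln_+ = \max(0,\ln)$. By~\eqref{eqn:beta} and Jensen's inequality,
  \[
    dF_{j,Y} \geq \mu^{-d}\,\E\bigl(\ln_+(\mu\alpha/U)\bigr)^{d-1}
    \geq e^{-1/\ell}\bigl(\ln_+(\alpha n/d)\bigr)^{d-1}.
  \]
  Finally, $\ln(\alpha n/d) = \ell-d\ln 2-\ln(d^3\ell) = (1-o(1))\,\ell$.
\end{proof}

Globalization and the G\"odel operations with identity can be treated together
over $L_N$. For a row $s$, put $R(s,j) = Y$ in the first case and
$R(s,j) = \{y;\, s(y) \leq s(j)\}$ in the second. In both cases,
\eqref{eqn:cl} becomes
\begin{align}
  \cl{M}(j) = \min\bigl(\{1\} \cup
  \{s(j);\, M(y) \leq s(y) \text{ for all } y \in R(s,j)\}\bigr).
  \label{eqn:clR}
\end{align}
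Write $a^+ = a+1/N$. Call a table \emph{scattered} if no two of its $nd$ entries
are equal or adjacent in $L_N$, and all of them are smaller than $1-1/N$.
A \emph{triple} is $(s,j,y)$, where $s$ is a row and $y \in R(s,j)$. In
a scattered table, the number $\nu$ of triples is $d^2n$ under globalization and
$d(d+1)n/2$ in the G\"odel case.

Let $\lambda,\eta$ satisfy $1/N \leq \lambda \leq \eta/2$. Call a table
\emph{dense} if $\cl{A}(j) \leq A(j)+\lambda$ for all $j$ whenever all values of
$A$ are at most $1-\eta$. Call a triple $(s,j,y)$ \emph{good} if
\begin{itemize}
\item $s(j) \leq 1-2\eta$ and $s(y) \leq 1-2\eta$;
\item the entries of $s$ exceed $2\lambda$ and differ pairwise by more than
  $2\lambda$;
\item no other row is within $3\lambda$ of $s$ in two different attributes.
\end{itemize}

\begin{lemma}\label{le:triples}
  Under either of these two semantics, a scattered table $\I$ satisfies
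  $b(\I) \leq \nu+1$. If $\I$ is also dense, then $b(\I)$ is at least the number
  of good triples.
\end{lemma}
\begin{proof}
  For a triple $t = (s,j,y)$, put
  $A_t = \{{}^{s(j)\!}/j\} \cup \{{}^{s(y)^+\!}/y\}$. By~\eqref{eqn:clR},
  $\cl{A_t}(j)$ is either $1$ or an entry of column $j$ in a row other than $s$.
  Since $\I$ is scattered,
  \begin{align}
    \cl{A_t}(j) > A_t(j) \geq s(j). \label{eqn:At}
  \end{align}

  We show that the formulas $A_t \Rightarrow \cl{A_t}$, together with
  $\emptyset \Rightarrow \cl{\emptyset}$, form a complete theory. Let $M$ be
  a model of them with $M(j) < 1$. As $\cl{\emptyset}(j)$ is the least entry of
  column $j$, there is a row $s$ with $s(j) \leq M(j)$. Choose it with $s(j)$ as
  large as possible. If $M(y) > s(y)$ for some $y \in R(s,j)$, then
  $A_t \subseteq M$ for $t = (s,j,y)$. Hence $\cl{A_t}(j) \leq M(j)$, which
  by~\eqref{eqn:At} contradicts the choice of $s$. So~\eqref{eqn:clR} gives
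  $\cl{M}(j) \leq s(j) \leq M(j)$, as required.

  Now let $\I$ be dense, let $\Sigma$ be complete, and let $t = (s,j,y)$ be good.
  Let $M$ result from $\cl{A_t}$ by lowering its value at $j$ to $A_t(j)$. Then
  $\cl{M} = \cl{A_t} \neq M$ by~\eqref{eqn:At}. Density gives
  $M(z) \leq A_t(z)+\lambda \leq 1-\eta$ for all $z \in Y$. Some
  $P \Rightarrow Q \in \Sigma$ is violated by $M$, and by (V) this happens at $j$.

  We claim that $P \subseteq M$. Under globalization, this is immediate. In the
  G\"odel case, $M(j)$ is the largest value of $M$, because $t$ is good and
  $s(y) \leq s(j)$. The violation gives $S(P,M) > M(j)$, whereas $P(z) > M(z)$
  would give $S(P,M) \leq M(z)$. This proves the claim.

  Using density again, we obtain
  \[ s(j) \leq M(j) < Q(j) \leq \cl{P}(j) \leq P(j)+\lambda. \]
  In particular, $P \not\subseteq s$. Since $M(z) \leq s(z)$ for all $z \neq y$, we
  must have $P(y) > s(y)$. Altogether, $P(z) \leq \lambda$ for $z \notin \{j,y\}$,
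  and
  \begin{align*}
    &P(j) = s(j)^+ && \text{if } y = j, \\
    &s(j)-\lambda < P(j) \leq s(j), \quad s(y) < P(y) \leq s(y)+2\lambda
    && \text{if } y \neq j.
  \end{align*}
  Thus $\{j,y\} = \{z;\, P(z) > \lambda\}$. If this set is a singleton, $P(j)$
  determines $s$. Otherwise, the rows of two good triples which lead to the same
  $P$ are within $3\lambda$ in two attributes, so they coincide. Then $y$ is
  determined as the only attribute with $P(y) > s(y)$. Hence distinct good triples
  need distinct formulas of $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
  \itm{1} and \itm{2}.
  Every table over $L_N$ has $b(\I) \leq (n+1)^d$ under these semantics. Indeed,
  given $M$, put
  $A(y) = \max(\{0\} \cup \{s(y)^+;\, s(y) < M(y)\})$. Then $A \subseteq M$, and
  $\cl{A} = \cl{M}$ by~\eqref{eqn:clR}. So the at most $(n+1)^d$ formulas
  $A \Rightarrow \cl{A}$ of this kind form a complete theory. The random table fails
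  to be scattered with probability $O(n^2d^2/N)$. By Lemma~\ref{le:triples} and the
  assumption on $N$, we get $\E\, b(\I) \leq \nu+1+o(1)$.

  For the lower bound, take $\lambda = n^{-2/3}$ and $\eta = n^{-1/(4d)}$. Then
  $\eta \to 0$, and $1/N \leq \lambda \leq \eta/2$ for large $n$. Fix $j$ and an
  interval $[i\lambda/2,(i+1)\lambda/2] \subseteq [0,1]$ with integer $i$. A row
  has its $j$-th entry in this interval and all other entries at least $1-\eta$
  with probability at least $(\lambda/4)(\eta/2)^d = n^{-11/12-o(1)}$. By the union
  bound, such rows exist for all $j$ and all these intervals with probability
  $1-o(1)$. In that event, every $A$ with values at most $1-\eta$ is included, for
  each $j$, in a row $r$ with $r(j) \leq A(j)+\lambda$. So the table is dense.

  For a given object and given $j,y$, one of the conditions defining a good triple
  fails with probability $O(\eta+d^2\lambda+nd^2\lambda^2) = o(1)$. The mean number
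  of triples which are not good is thus $o(d^2n)$. Since $\nu \geq d^2n/2$,
  Lemma~\ref{le:triples} yields $\E\, b(\I) \geq (1-o(1))\,\nu$.

  \itm{3}.
  Over $[0,1]$, combine Lemmas~\ref{le:upper}, \ref{le:lower},
  and~\ref{le:corners}. A uniform table over $L_N$ is obtained from a uniform table
  over $[0,1]$ by replacing each entry $a$ by $\lfloor (N+1)a\rfloor/N$. This moves
  each entry by at most $1/N$. It preserves $\cor$ and $\fin$ unless, for some $j$,
  the points $u_j(s)$ of two rows are within $4/N$ in some coordinate. That event
  has probability $O(n^2d^2/N)$, and both counts are always at most $d(n+1)^d$.
  So their means change by $o(1)$, and Lemmas~\ref{le:upper} and~\ref{le:lower}
  give the result over $L_N$.

  \itm{4}.
  Almost surely all entries are positive. Fix $j$, and call a row \emph{high} if
  all its entries outside column $j$ are at least $1/2$. If $s$ is high and
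  $r(j) > 2s(j)$, then $u_j(s) \prec u_j(r)$. Let $K$ be the number of minimal
  points of $Z_j$. For $1 \leq m \leq n$, put $t = m/(12n)$. If $K \geq m$, then
  either no high row has $s(j) \leq t$, or at least $m$ rows have $r(j) \leq 2t$.
  Therefore,
  \[
    \Pr(K \geq m) \leq (1-2^{1-d}t)^n+\binom nm(2t)^m
    \leq e^{-2^{1-d}m/12}+(e/6)^m.
  \]
  So every moment of $K$ is bounded independently of $n$. Deleting the non-minimal
  points does not change the free vectors, and hence $Z_j$ has at most $(K+1)^d$
  corners. Lemma~\ref{le:upper} gives $\E\, b(\I) = O(1)$.
\end{proof}

\begin{remark}
  The upper bounds are constructive. For fixed $d$, the theory in
  Lemma~\ref{le:upper} is found by testing at most $d(n+1)^d$ candidate corners.
  This takes polynomially many arithmetic operations, regardless of the number of
  truth degrees. For the random \L ukasiewicz tables of Theorem~\ref{th:mean} with
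  fixed $d$, its mean size is asymptotically optimal. For scattered tables and any
  $d$, Lemma~\ref{le:triples} supplies a complete theory of polynomial size under
  globalization or the G\"odel operations with identity. The procedure
  of~\cite{Vy2} then finds a system of pseudo-intents in time polynomial in $n$,
  $d$, and $N$. For Boolean tables, minimal bases cannot be computed even in
  output-polynomial time unless $\mathrm{P} = \mathrm{NP}$~\cite{Ba}.
\end{remark}

\begin{example}
  Take the \L ukasiewicz t-norm on $[0,1]$ with identity, $Y = \{p,q\}$, and the
  rows $(0.2,0.3)$ and $(0.6,0.9)$. Then $Z_p = \{(0.2,0.9),(0.6,0.7)\}$ has the
  corners $(0.2,\infty)$, $(0.6,0.9)$, and $(\infty,0.7)$. The set
  $Z_q = \{(1.1,0.3),(1.3,0.9)\}$ has the corners $(1.1,\infty)$ and
  $(\infty,0.3)$. In this order, they give the complete theory
  \begin{gather*}
    \emptyset \Rightarrow \{{}^{0.2\!}/p\}, \qquad
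    \{{}^{0.7\!}/q\} \Rightarrow \{{}^{0.6\!}/p\}, \qquad
    \{{}^{1\!}/q\} \Rightarrow \{{}^{0.7\!}/p\}, \\
    \{{}^{0.9\!}/p\} \Rightarrow \{{}^{1\!}/q\}, \qquad
    \emptyset \Rightarrow \{{}^{0.3\!}/q\}.
  \end{gather*}
  The first and the last formula come from corners which are not finite, and they
  can be merged. The second comes from the only finite corner, for which the intent
  $A$ of Lemma~\ref{le:lower} is $(0.6,0.7)$.
\end{example}

\section{Conclusion}\label{sec:concl}
Among all continuous t-norms and hedges on $[0,1]$, systems of pseudo-intents and
finite bases are guaranteed exactly for the \L ukasiewicz and the product t-norm
with identity, up to isomorphism. For uniformly random tables with a fixed number
of attributes, the same two choices give minimal bases of polylogarithmic and of
bounded mean size. On fine finite scales, globalization and the G\"odel operations
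need linearly many formulas on average, and they become more economical than the
\L ukasiewicz operations at about $\ln n/\ln\ln n$ attributes.

Our classification does not cover t-norms which are only left-continuous. The mean
sizes remain to be determined for coarse scales, for other distributions of the
entries, and for $d$ of order $\ln n$ or larger.

\end{document}
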